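# Proving Maximal Frontier Betweenness Centrality Correct using One Nilpotent Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal Frontier Betweenness Centrality (MFBC), due to Solomonik, Besta, Vella, and Hoefler, computes betweenness scores through sparse matrix products over two monoids. We give a short, self-contained proof of its correctness theorem. Once attention is restricted to entries that carry a true distance, both monoid products become ordinary products with one nilpotent 0/1 matrix. The proof covers every batch size and every directed or undirected graph whose cycles have positive weight; on other graphs the algorithm does not halt. The published pseudocode needs three small repairs, which we state. We also show that the separate communication bound published for MFBC fails for large replication factors, assuming evenly distributed data and conventional matrix multiplication.

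## 1 Introduction

Betweenness centrality (BC) ranks the vertices of a network by their share of its shortest paths. Brandes' algorithm [2] computes it by visiting vertices in order of distance, which limits parallelism on weighted graphs. MFBC [1] drops this order. Its forward phase counts shortest paths with Bellman-Ford relaxations, and its backward phase uses counters to detect which scores are final.

We reprove the main theorem of [1], Theorem 4.3 there: *for any adjacency matrix and batch size, MFBC returns the BC scores.* We make explicit the necessary assumption that cycles have positive weight, and we repair three slips in the pseudocode (Section 4).

The original proof describes the state after each iteration. It uses two inductions over four auxiliary families of path sets and path sums, all indexed by the number of edges. In the forward phase, this means tracking provisional distances and counts that are later overwritten.

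Our proof never describes these provisional values. We map each entry to its multiplicity if its weight is the true distance, and to zero otherwise. Under this map, relaxation is multiplication by a 0/1 matrix $N$, accumulation is addition, and pruning does nothing. The forward phase therefore computes a row of $R=I+N+N^2+\cdots$. The backward phase is back substitution with the same matrix, and the theorem follows by multiplying the two results. No external result is used, not even Brandes' recurrence.

The proof occupies Sections 3 and 4. Section 5, which it does not depend on, examines the other theorem of [1], on communication cost.

## 2 Notation and Background

### 2.1 Graph Notation

Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ edges. An undirected edge counts as two opposite edges. The entry $A(u,v)$ is the real weight of $(u,v)$, or $\infty$ if there is no such edge. We assume that **every cycle has positive weight**. Individual weights may be zero or negative, and $G$ may be disconnected.

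| Symbol | Meaning |
|---|---|
| $\tau(s,t)$ | distance from $s$ to $t$ |
| $\bar\sigma(s,t)$ | number of shortest $s$–$t$ paths, with $\bar\sigma(s,s)=1$ |
| $\sigma(s,t,v)$ | number of these paths that have $v$ as an interior vertex |
| $d$ | largest number of edges on a shortest path (taken to be at least 1) |

The BC score of $v$ is $\sum_{s,t}\sigma(s,t,v)/\bar\sigma(s,t)$, where pairs joined by no path are omitted.

### 2.2 Algebraic Structures

MFBC uses two commutative monoids.

**Multpaths** are pairs $x=(x.w,x.m)$ of a weight and a positive multiplicity. The operation $\oplus$ returns the operand of *smaller* weight. On a tie, it keeps the weight and adds the multiplicities.

**Centpaths** are triples $x=(x.w,x.p,x.c)$ of a weight, a score, and a counter. The operation $\otimes$ returns the operand of *larger* weight. On a tie, it keeps the weight and adds the scores and the counters.

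Matrices are sparse. An absent entry, written $\bot$, is the identity of both operations. For a row $F$ of multpaths and a row $Y$ of centpaths, the products are

$$(F\bullet A)(v)=\bigoplus_{u:\,(u,v)\in E}\big(F(u).w+A(u,v),\ F(u).m\big),$$

$$(Y\bullet A^{\mathsf T})(v)=\bigotimes_{u:\,(v,u)\in E}\big(Y(u).w-A(v,u),\ Y(u).p,\ Y(u).c\big),$$

where absent entries contribute no term. Matrices are multiplied row by row.

### 2.3 Earlier Proofs

The acyclic graph of shortest-path edges and the factorization of path counts at an interior vertex are classical, and underlie Brandes' proof [2]. Multpaths form Batagelj's geodetic semiring [3], and Mohri [4] analyzes relaxation algorithms over general semirings. Other algebraic BC algorithms appear in [5, 6]. The counters of MFBC work as in Kahn's topological sort [7], and [1] credits its rescaled scores to [8]. Computing path sums by back substitution is also standard; see [9].

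Apart from [1], the closest proof we know is that of Crescenzi, Fraigniaud, and Paz [10]. It treats a different Bellman-Ford-based algorithm on undirected graphs, using three inductive lemmas on top of Brandes' recurrence. Our contribution is the reduction of MFBC to the standard ingredients above, chiefly through identities (3) below.

## 3 Tight Edges for a Succinct Proof

Fix a source $s$, discard the vertices that it cannot reach, and write $\tau(v)=\tau(s,v)$. Every edge $(u,v)$ satisfies

$$\tau(u)+A(u,v)\ \ge\ \tau(v). \tag{1}$$

If equality holds, we call the edge *tight* and $v$ a *successor* of $u$. Let $N$ be the 0/1 adjacency matrix of the tight edges.

Summing (1) along a walk from $s$ shows that the walk is shortest exactly when all its edges are tight. A cycle of tight edges would have weight zero, so there is none. Hence $N$ is nilpotent, and

$$R=I+N+N^2+\cdots=I+NR$$

counts tight paths, with $R(v,v)=1$. Cutting a tight path at $v$ gives

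$$\bar\sigma(s,t)=R(s,t),\qquad \sigma(s,t,v)=R(s,v)\,R(v,t)\quad\text{for } v\ne s,t. \tag{2}$$

## 4 Maximal Frontier Algorithm

MFBC runs a forward phase, MFBF, and a backward phase, MFBr, on each batch of sources. Our listings are Algorithms 1–3 of [1] with three repairs, each needed for the theorem to be true.

1. **Empty entries.** We read tuples of weight $\infty$ as $\bot$, and ignore unreachable pairs after the forward phase. Taken literally, the printed $(\infty,0,0)$ would overwrite every finite entry under $\otimes$.
2. **Counters.** The printed line 2 of MFBr has counter 1 in its first factor. Then no counter is ever zero, and all scores vanish. We use 0, which agrees with the prose description in [1].
3. **The source.** We set $T(s,s)=(0,1)$, as Lemma 4.1 of [1] requires. We also omit $s=v$ from the final sum, as the definition of BC requires. Without either change, a single undirected edge receives nonzero scores.

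Rows belonging to different sources never interact, and a row with an empty frontier stays unchanged in further iterations. We may therefore follow one source $s$, use the notation of Section 3, and let each loop run indefinitely. Termination follows once the frontier is shown to become empty.

### 4.1 MFBF: Counting Shortest Paths

```
Algorithm 1: T = MFBF(A, batch)     (for all s in the batch and all v)
1  F(s,v) := (A(s,v), 1) if (s,v) ∈ E, else ⊥
2  T := F;  T(s,s) := (0, 1)
3  while F has a stored entry
4      F := F • A
5      T := T ⊕ F
6      if F(s,v).w > T(s,v).w then F(s,v) := ⊥
```

**Intuition:** An entry that is too heavy produces only entries that are too heavy. We can ignore all of them, however long the algorithm keeps them.

**Formalism:**

**Lemma 4.1.** *MFBF halts within $d$ iterations, with $T(s,v)=(\tau(s,v),\bar\sigma(s,v))$ if $s$ reaches $v$, and $T(s,v)=\bot$ otherwise.*

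*Proof.* Every weight stored at $v$ is the weight of a walk from $s$ to $v$. So only reachable vertices receive entries, and each weight at $v$ is at least $\tau(v)$. For any row $X$ with this property, define the numerical row

$$[X](v)=\begin{cases}X(v).m&\text{if } X(v).w=\tau(v),\\ 0&\text{if } X(v) \text{ is heavier or absent.}\end{cases}$$

Then

$$[X\oplus X']=[X]+[X'],\qquad [X\bullet A]=[X]\,N. \tag{3}$$

The first identity holds because $\tau(v)$ is the smallest possible weight at $v$. The second follows because, by (1), $X(u).w+A(u,v)=\tau(v)$ exactly when $X(u).w=\tau(u)$ and $(u,v)$ is tight. Moreover, line 6 leaves $[F]$ unchanged, since it deletes only weights above $T(v).w\ge\tau(v)$.

Let $e$ be the unit row at $s$. Initially $[F]=eN$ and $[T]=e+eN$. By (3), after $j$ iterations

$$[F]=eN^{j+1},\qquad [T]=e\,(I+N+\cdots+N^{j+1}).$$

Take $j=d$, so that $eN^{j+1}=0$. Then $[T](v)=R(s,v)=\bar\sigma(s,v)>0$, so $T(v)$ is as claimed. Also $[F]=0$, so every frontier entry has weight above $\tau(v)=T(v).w$ and is deleted by line 6. ∎

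### 4.2 MFBr: Accumulating Scores

Let `Ready(Z)` be the matrix with entry $(T.w,\ Z.p+1/T.m,\ -1)$ at each position where $Z.c=0$, and $\bot$ elsewhere.

```
Algorithm 2: Z = MFBr(A, T)         (at all positions where T is stored)
1  Y := (T.w, 0, 1)
2  Z := (T.w, 0, 0) ⊗ (Y • Aᵀ)
3  Y := Ready(Z)
4  while Y has a stored entry
5      Y := Y • Aᵀ
6      if Z(s,v).c = 0 then Z(s,v).c := −1
7      Z := Z ⊗ Y
8      Y := Ready(Z)
```

**Intuition:** Let $r$ be the column with $r(v)=1/\bar\sigma(s,v)$. Each vertex hears only from its successors and waits for all of them. This solves $y=r+Ny$ by back substitution.

**Formalism:**

**Lemma 4.2.** *Given the output of MFBF, MFBr halts within $d+1$ iterations, with $Z(s,v).p=(NRr)(v)$.*

*Proof.* In lines 2 and 5, an entry leaves $u$ with weight $\tau(u)$ and arrives at $v$ with weight $\tau(u)-A(v,u)$. By (1), this is at most $\tau(v)$, with equality exactly when $u$ is a successor of $v$. Thus $Z(v)$ keeps its initial weight $\tau(v)$ and adds up precisely the scores and counters sent by its successors. In particular, line 2 sets its score to zero and its counter to the number of successors.

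Say that $v$ *reports* $y$ in an iteration that begins with $Y(v)=(\tau(v),y,-1)$. Let $h(v)\le d$ be the largest number of edges on a tight path starting at $v$. We show by induction on $h(v)$ that $v$ reports exactly once, in iteration $h(v)+1$, with value $(Rr)(v)$.

By the hypothesis, each successor $u$ acts on $Z(v)$ once, lowering the counter by one and adding $(Rr)(u)$ to the score. So the counter first equals zero after $h(v)$ iterations, when the score is $(NRr)(v)$. In the next iteration, $v$ reports $(NRr+r)(v)=(Rr)(v)$. Line 6 then sets its counter to $-1$, and $Z(v)$ never changes again. ∎

### 4.3 Combined BC Algorithm

```
Algorithm 3: λ = MFBC(A, n_b)
1  λ := 0;  split V into batches of n_b sources (the last may be smaller)
2  for each batch
3      T := MFBF(A, batch);  Z := MFBr(A, T)
4      λ(v) += Z(s,v).p · T(s,v).m   for all stored (s,v) with s ≠ v
```

**Theorem 4.3.** *Let $A$ be the adjacency matrix of any graph whose cycles have positive weight, and let $1\le n_b\le n$. Then Algorithm 3 halts and returns*

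$$\lambda(v)=\sum_{s,t\in V}\frac{\sigma(s,t,v)}{\bar\sigma(s,t)}.$$

*Proof.* By the two lemmas, $NR=R-I$, and (2), a source $s\neq v$ that reaches $v$ contributes

$$R(s,v)\,\big((R-I)r\big)(v)=\sum_{t\ne v}\frac{R(s,v)\,R(v,t)}{\bar\sigma(s,t)}=\sum_{t}\frac{\sigma(s,t,v)}{\bar\sigma(s,t)}.$$

Every other source contributes zero to both sides, and each source lies in exactly one batch. ∎

### 4.4 Discussion on Weights

The assumption on cycles excludes no input on which MFBC halts. Suppose that MFBF halts for every source. Each final weight has then been propagated, so $T(s,v).w\le T(s,u).w+A(u,v)$ on every edge reachable from $s$. Summing around a cycle shows that its weight is nonnegative.

Distances therefore exist and (1) holds. If $s$ lay on a cycle of weight zero, all edges of that cycle would be tight. Line 6 never deletes an entry that carries a true distance, so such an entry would circle forever, a contradiction.

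## 5 Communication Complexity

Theorem 5.1 of [1] concerns unweighted graphs on $p$ processors, where a message of $x$ words costs $\alpha+\beta x$. For every replication factor $c\in[1,p]$ and memory $\Omega(cm/p)$ per processor, it asserts the cost

$$O\!\left(\alpha\,\frac{dn^2}{m}\sqrt{p/c^3}\,\log p+\beta\Big(\frac{n^2}{\sqrt{cp}}+\frac{n\sqrt m}{p^{2/3}}\Big)\right). \tag{4}$$

We do not prove this statement in full. The derivation in [1] reaches the bandwidth $n^2/\sqrt{cp}+cm/p$, which gives (4) only for $c=O(c^*)$, where $c^*=p^{1/3}(n^2/m)^{2/3}$. We derive a restricted version directly, and then show that some restriction on $c$ is necessary.

### 5.1 An Upper Bound

We adopt the model of [1] and, like [1], ignore divisibility. A collective operation, including a sparse reduction, on blocks of $x$ words costs $O(\alpha\log p+\beta x)$. Matrices are assumed *balanced*: a block covering a fraction $\varphi\ge1/p$ of a matrix holds an $O(\varphi)$ fraction of its stored entries.

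In MFBr, the neighbors of a vertex may report in many different iterations, which can increase traffic. We therefore use *level order*, in which a vertex at distance $\ell$ reports in iteration $d+1-\ell$. All its successors have reported by then, so the induction in Lemma 4.2 gives the same scores.

**Proposition 5.1.** *Let $G$ be connected, undirected, and unweighted, with $1\le c\le\min(p,c^*)$ and $m\ge n\sqrt{p/c}$. In the model above, MFBC in level order attains (4) with $O(cm/p)$ memory per processor.*

*Proof.* Put $q=\sqrt{p/c}$. As in [1], form $c$ grids of $q\times q$ processors, each holding a blocked copy of $A$. Give each grid $m/(nq)\ge1$ sources per batch. Then $n_b=cm/(nq)$, and $c\le c^*$ says exactly that $n_b\le n$.

To multiply, broadcast the $i$th column block of the frontier from diagonal processor $i$ along its grid row. Multiply locally, and reduce along grid columns back to the diagonal. All blocks have $O(m/q^2)=O(cm/p)$ entries.

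A batch takes $O(d)$ products. Each pair $(s,v)$ occurs in $O(1)$ operands and results, because the distances of adjacent vertices differ by at most one. By balance, a batch costs $O(\alpha d\log p+\beta nn_b/(cq))$. Copying $A$ and summing $\lambda$ each fit within this bound. Multiplying by $n/n_b$ gives (4), even without its last term. ∎

### 5.2 A Lower Bound

Call an execution *conventional* if it meets three conditions.

- Every term of each matrix product is evaluated by some processor.
- Over all batches, each processor owns $O(n^2/p)$ entries of $A$ and of the matrices $Y,Z$ in line 2 of MFBr.
- A processor communicates at least one word for each other entry that it reads or contributes to.

In particular, replicating $A$ must be paid for, as it is in [1]. The following count is in the style of [11, 12].

**Proposition 5.2.** *Fix a sufficiently large $p$, and let $G$ be a random undirected graph with edge probability $\rho=p^{-2/3}$. With probability tending to one as $n\to\infty$, every conventional execution of MFBC has a processor that communicates $\Omega(n^2/p^{8/9})$ words.*

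*Proof.* With high probability, $G$ has diameter two, and every vertex set $U$ spans $\rho|U|^2+o(n^2)$ directed edges. The latter follows from Hoeffding's inequality and a union bound over the $2^n$ sets.

Line 2 of MFBr evaluates $nm$ terms in total, so some processor evaluates at least $nm/p$. Suppose that it touches $H$ matrix entries in doing so, of which $x_s$ lie in row $s$ of $Y$ or $Z$. Its terms for source $s$ correspond to edges that it touches among at most $x_s$ vertices. Their number is at most

$$\min(H,\rho x_s^2)+o(n^2)\le x_s\sqrt{\rho H}+o(n^2).$$

Summing over $s$ gives $\rho n^3/p\le\sqrt\rho\,H^{3/2}+o(n^3)$, so $H\ge(1-o(1))\,n^2/p^{8/9}$. The processor owns only $O(n^2/p)$ of these entries. ∎

For these graphs and $c=p$, bound (4) is $O(\beta n^2/p)$ plus a term bounded independently of $n$. It is therefore too small by a factor of order $p^{1/9}$. Proposition 5.1, with $c=c^*$, has the matching bandwidth $O(n^2/p^{8/9})$.

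## 6 Conclusion

The correctness of MFBC rests on inequality (1). Forward weights never fall below the true distance and backward weights never exceed it, so each monoid selects exactly the tight contributions. The two phases then compute $eR$ and $(R-I)r$, whose entrywise product away from the source is that source's contribution to the BC scores.

## References

[1] E. Solomonik, M. Besta, F. Vella, T. Hoefler. Scaling betweenness centrality using communication-efficient sparse matrix multiplication. *SC17*, 2017. arXiv:1609.07008.

[2] U. Brandes. A faster algorithm for betweenness centrality. *J. Math. Sociology* 25(2), 2001.

[3] V. Batagelj. Semirings for social networks analysis. *J. Math. Sociology* 19(1), 1994.

[4] M. Mohri. Semiring frameworks and algorithms for shortest-distance problems. *J. Automata, Languages and Combinatorics* 7(3), 2002.

[5] S. Kintali. Betweenness centrality: algorithms and lower bounds. arXiv:0809.1906, 2008.

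[6] A. Tumurbaatar, M. J. Sottile. Algebraic algorithms for betweenness and percolation centrality. *J. Graph Algorithms and Applications* 25(1), 2021.

[7] A. B. Kahn. Topological sorting of large networks. *Commun. ACM* 5(11), 1962.

[8] A. E. Sarıyüce, K. Kaya, E. Saule, Ü. V. Çatalyürek. Betweenness centrality on GPUs and heterogeneous architectures. *GPGPU*, 2013.

[9] A. Edelman, E. Akyürek, Y. Wang. Backpropagation through back substitution with a backslash. arXiv:2303.15449, 2023.

[10] P. Crescenzi, P. Fraigniaud, A. Paz. Simple and fast distributed computation of betweenness centrality. arXiv:2001.08108, 2020.

[11] D. Irony, S. Toledo, A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. *J. Parallel Distrib. Comput.* 64(9), 2004.

[12] G. Greiner, R. Jacob. The I/O complexity of sparse matrix dense matrix multiplication. *LATIN*, 2010.
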